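# The natural extension of a credal network under d-separation: affine hull, widths of inferences and nested Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the strong extension of a credal network with its natural extension under d-separation, the largest compatible credal set in which every d-separation holds as an epistemic independence. Variables are finite, probabilities are positive, and local credal sets are separately specified. We prove that the two extensions always have the same affine hull, so they yield the same precise inferences. For local sets of fixed directions and varying small radii, we find the width of every inference up to a constant factor: where the strong extension has a product of radii, the natural extension has their minimum. If every imprecise parent of an imprecise node is vacuous, we obtain an exact expression for the natural extension. When all nodes are precise or vacuous, it is the nested Markov model with one hidden variable, restricted to the given precise tables.

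**Keywords.** Credal networks, strong and natural extensions, d-separation, Verma constraints, nested Markov models

## 1. Introduction

A credal network is a directed acyclic graph whose nodes carry convex sets of conditional probability distributions [3]. These sets do not determine a joint model until we say what independence means. The strong extension is the convex hull of all compatible Bayesian networks. It preserves d-separation [3], but its justification presupposes an unknown precise network. Epistemic independence [19] needs no such assumption, since it only requires that observing some variables leaves our beliefs about others unchanged. However, the Markov condition for epistemic independence does not force d-separation [4]. Cozman [4] mentioned the option of imposing all d-separations outright. The largest credal set obtained in this way is the *natural extension under d-separation*.

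Bronevich and Rozenberg [1] posed three problems about this extension:

1. to find a smallest list of irrelevance statements that generates it;
2. to express it analytically;
3. to describe how its inferences differ from those of the strong extension.

They proposed that it equals the *main natural extension*, an intersection of sequential extensions over the orders consistent with the graph. This is not correct. The main natural extension is the irrelevant natural extension of [3, 6], whose separation properties are known to be asymmetric [6, 8], and it violates d-separation on a chain of three nodes (Remark 3.1).

We obtain the following results for finite variables, positive probabilities and separately specified local sets.

- For every network, the strong extension and the natural extension under d-separation have the same affine hull. Hence an inference is precise for one of them if and only if it is precise for the other. For $n$ nodes, at most $n-1$ independence statements, taken along one consistent order, already give this hull (Theorem 4.1).
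- For local sets of fixed directions and varying small radii, the widths of inferences are given, up to a constant factor, by one formula. It contains products of radii for the strong extension and minima of radii for the natural one (Theorem 5.1).
- If there are $m$ imprecise nodes, with closed local sets bounded away from zero, then the natural width of a posterior probability is at most a constant times the $m$-th root of its strong width. The exponent is sharp (Theorem 5.2).
- If every imprecise parent of an imprecise node is vacuous, then the same $n-1$ statements generate the whole extension, and it has an exact analytical expression (Theorem 6.1). For precise and vacuous nodes, this expression is a nested Markov model with one hidden variable (Corollary 6.2). The theorem also implies that updating on trees is NP-hard for any extension that contains the strong one and preserves d-separation (Corollary 6.3).

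For graphs without arcs, the extension is the independent natural extension described in [9]. De Campos and Cozman [7] approached general epistemic independence by multilinear programming. Mauá et al. [13] found special queries on which the strong and irrelevant extensions agree. Nested Markov models [15] come from causal inference. They collect the equality constraints, including the Verma constraints [16, 18], that hold in networks with hidden variables, and Evans [10] proved that there are no further equalities for discrete variables. Their interpretation has been questioned, because they contain distributions that no generalized probabilistic theory produces [20]. Corollary 6.2 gives them an interpretation in the case of one hidden variable. We are not aware of an earlier link between these models and epistemic independence.

Sections 2 and 3 contain the definitions and a basic example. Section 4 treats precise inferences, Section 5 treats widths, and Section 6 gives the analytical expression and its consequences.

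## 2. Bayesian networks and epistemic independence

Let $G$ be a directed acyclic graph with nodes $V=\{1,\dots,n\}$. We fix an arbitrary numbering in which every arc goes from a smaller node to a larger one. Node $v$ is labeled by a random variable $x_v$ with finitely many values, at least two. For $A\subseteq V$ we write $x_A=(x_v)_{v\in A}$, and we denote instantiations of $x_A$ and $x_C$ by $a$ and $c$.

The set of parents of $v$ is $pa(v)$, and its *family* is $fa(v)=pa(v)\cup\{v\}$. For sets of nodes, $pa$ and $fa$ denote unions. A set $W$ is *ancestral* if $fa(W)=W$. A *table* for $v$ is a conditional density $p_v(x_v|x_{pa(v)})$, whose *rows* are indexed by the instantiations $\pi$ of the parents. A Bayesian network has the joint density $\prod_v p_v$.

We call a triple $(A,B,C)$ of disjoint sets, with $B,C\neq\emptyset$, a *split* if $W=A\cup B\cup C$ is ancestral and no family $fa(v)$, $v\in W$, meets both $B$ and $C$. By the moralization criterion [12], sets $B_0$ and $C_0$ are d-separated by $A$ if and only if there is a split $(A,B,C)$ with $B_0\subseteq B$ and $C_0\subseteq C$.

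A *credal set* $\mathbf p$ is a non-empty convex set of strictly positive densities. We do not require closedness, so the set of all positive densities is allowed. Conditioning is elementwise: $\mathbf p(x_B|a)=\{p(x_B|a)\mid p\in\mathbf p\}$. It commutes with the convex hull operation $ch$.

Following the wording of [19], which is opposite to that of [1], we say that $C$ is *irrelevant to* $B$ given $A$ if
$$\mathbf p(x_B|a,c)=\mathbf p(x_B|a)\quad\text{for all }a,c.$$
Irrelevance in both directions is *epistemic independence*. A credal set *preserves d-separation* if every d-separation in $G$ holds as an epistemic independence.

**Lemma 2.1.** *Let $\mathcal P$ be a non-empty set of positive densities of $x_V$. Assume that for every split $(A,B,C)$, every $p\in\mathcal P$ and all $a,c$ there is $p'\in\mathcal P$ with*
$$p'(x_B|a,c')=p(x_B|a,c)\quad\text{for all instantiations }c'\text{ of }x_C.\tag{1}$$
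*Then $\mathbf p=ch\,\mathcal P$ preserves d-separation.*

*Proof.* Let $B_0\subseteq B$ and $C_0\subseteq C$ for a split $(A,B,C)$, and fix $a$. Let $\Gamma$ be the set of all $p(x_{B_0}|a,c)$ with $p\in\mathcal P$ and arbitrary $c$. By total probability, the convex sets $\mathbf p(x_{B_0}|a)$ and $\mathbf p(x_{B_0}|a,c_0)$ lie in $ch\,\Gamma$. By (1), they contain $\Gamma$. So both equal $ch\,\Gamma$. The split $(A,C,B)$ gives the other direction. ∎

We call $p'$ in (1) a *witness* for $p$.

## 3. Credal networks and their extensions

A *credal network* assigns a local credal set $K_v(\pi)$ of densities of $x_v$ to each row $(v,\pi)$. A table is *admissible* if each of its rows lies in the corresponding local set. A node is *precise* if all its local sets are singletons, and *imprecise* otherwise. It is *vacuous* if each of its local sets consists of all positive densities. Throughout, $U$ is the set of imprecise nodes and $m=|U|$.

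An *extension* is a credal set $\mathbf p$ with $\mathbf p(x_v|\pi)\subseteq K_v(\pi)$ for all rows. The *strong extension* $\mathbf p_S$ is the convex hull of the Bayesian networks with admissible tables. It preserves d-separation, since each Bayesian network is its own witness.

Take any list of irrelevance statements that follow from d-separation. The convex hull of the union of all extensions satisfying the list satisfies it too. So there is a largest such extension, the *natural extension* under the list. It contains $\mathbf p_S$ and therefore reproduces the local sets exactly.

**Definition 3.1.** We write $\mathbf p_D$ for the natural extension under all d-separations. Let $R_v=\{1,\dots,v-1\}\setminus pa(v)$. The *ordered extension* $\mathbf p_O$ is the natural extension under the following statements, for $v\in V$:

- $(F_v)$ $R_v$ is irrelevant to $v$ given $pa(v)$;
- $(B_v)$ $v$ is irrelevant to $R_v$ given $pa(v)$.

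Both statements are void if $R_v=\emptyset$, so the list consists of at most $n-1$ independences. We have
$$\mathbf p_S\subseteq\mathbf p_D\subseteq\mathbf p_O .$$

The *main natural extension* $\mathbf p_M$ of [1] consists of the densities for which, in every order consistent with $G$, the conditional density of each $x_v$ given its predecessors lies in $K_v(x_{pa(v)})$. In some such order, the predecessors of $v$ are exactly its non-descendants. By convexity of the local sets, the condition for this order implies the others. Hence $\mathbf p_M$ is the irrelevant natural extension of [3, 6], and $\mathbf p_D\subseteq\mathbf p_M$.

**Example 3.1.** Consider a chain $x_0\to x_1\to\dots\to x_m$ of variables with values $\pm1$. Let $x_0$ be uniform, and let both local sets of $x_i$ be $\{(1+\theta x_i)/2\mid |\theta|\le r_i\}$, where $0\le r_i<1$. The upper expectation of $x_0x_m$ is
$$\prod_i r_i\ \text{ for }\mathbf p_S,\qquad \min_i r_i\ \text{ for }\mathbf p_D,\qquad r_m\ \text{ for }\mathbf p_M,$$
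and the lower expectations are the opposite numbers by symmetry.

In a compatible Bayesian network, $\mathbb E(x_i|x_{i-1})=\alpha_i+\beta_ix_{i-1}$, where $\beta_i$ ranges over $[-r_i,r_i]$, and $\mathbb E\,x_0x_m=\prod_i\beta_i$. For $\mathbf p_M$, the bound $r_m$ is immediate and is attained at $2^{-m-1}(1+r_mx_0x_m)$.

For $\mathbf p_D$, let $b_i$ be the supremum of $|\mathbb E_p(x_0|x_i=z)|$ over $p\in\mathbf p_D$ and $z=\pm1$. For $i\ge2$, irrelevance of $x_i$ to $x_0$ given $x_{i-1}$ yields $b_i\le b_{i-1}$. With $s_\pm=\mathbb E_p(x_i|x_0=\pm1)\in[-r_i,r_i]$, Bayes' rule gives
$$|\mathbb E_p(x_0|x_i=z)|=\frac{|s_+-s_-|}{2+z(s_++s_-)}\le r_i .$$
Thus $\mathbb E_p\,x_0x_m\le b_m\le r$, where $r=\min_i r_i$.

To attain $r$, consider the densities $2^{-m-1}(1+\theta\prod_{i\in T}x_i)$ with $|\theta|\le r$ and $T\not\subseteq\{0\}$. They satisfy the local constraints. For a split $(A,B,C)$, the conditional density of $x_B$ is either uniform or proportional to $1\pm\theta\prod_{i\in T\cap B}x_i$. In the first case, $\theta=0$ gives a witness. In the second, we replace $T$ by $T\cap B$ and adjust the sign of $\theta$. If $T\cap B=\{0\}$, we use $\{0,v\}$ instead, with any $v\in A$; the set $A$ is non-empty because the chain is connected. By Lemma 2.1, all these densities lie in $\mathbf p_D$, and $T=\{0,m\}$, $\theta=r$ attains the bound.

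**Remark 3.1.** Take $m=2$, $r_1=0$ and $r_2=1/2$. Then $\mathbf p_M(x_0|x_1)$ contains only the uniform density, whereas $p=(1+x_0x_2/2)/8\in\mathbf p_M$ has $p(x_0=1|x_1,x_2=1)=3/4$. So $\mathbf p_M$ does not preserve d-separation, contrary to the claim in [1].

## 4. Precise inferences

We first introduce coordinates. For each row $(v,\pi)$, choose $p_v(\cdot|\pi)\in K_v(\pi)$ and a basis $\{\delta_j\}$ of the linear span of the functions $q/p_v(\cdot|\pi)-1$, $q\in K_v(\pi)$. Then every $q\in K_v(\pi)$ has a unique representation
$$q=p_v(\cdot|\pi)\Big(1+\sum_j\theta_j\delta_j\Big),\qquad\text{and}\qquad \sum_z p_v(z|\pi)\delta_j(z)=0.\tag{2}$$
We call the indices $j$ *parameters*. Each parameter belongs to one row $(v_j,\pi_j)$, and precise nodes have no parameters. By (2), the constant 1 and the $\delta_j$ of a row are linearly independent. So there are functions $\alpha_j$ such that, for all real $\theta_0$ and $\theta_i$,
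$$\sum_z\alpha_j(z)\Big(\theta_0+\sum_i\theta_i\delta_i(z)\Big)=\theta_j,\tag{3}$$
where $i$ runs over the parameters of the row of $j$.

Let $\varphi_j(x)=\delta_j(x_{v_j})$ if $x_{pa(v_j)}=\pi_j$, and $\varphi_j(x)=0$ otherwise. Let $\mathcal J$ be the collection of non-empty sets of parameters that contain at most one parameter of each node. Put $\varphi_J=\prod_{j\in J}\varphi_j$ and $p_0=\prod_v p_v$. For a density $p$, define the *relative densities*
$$h_v=\frac{p(x_1,\dots,x_v)}{p_0(x_1,\dots,x_v)},\qquad h_0=1,\qquad h=h_n.$$

The next lemma computes the increment of $h_v$ in two ways, one from $(F_v)$ and one from $(B_v)$.

**Lemma 4.1.** *Let $p\in\mathbf p_O$, $v\in V$ and $y=(x_1,\dots,x_{v-1})$. Then*
$$h_v=h_{v-1}+\sum_{j:\,v_j=v}g_j(y)\,\varphi_j,\tag{4}$$
*where, for all $y$ that agree with $\pi_j$,*
$$g_j(y)=\theta_j(y)\,h_{v-1}(y)=\sum_z\alpha_j(z)\,\lambda_{j,z}\,h^{j,z}_{v-1}(y).\tag{5}$$
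*Here $\theta_j(y)$ is the $j$-th coordinate of $p(x_v|y)\in K_v(\pi_j)$. The function $h^{j,z}_{v-1}$ is a relative density of some member of $\mathbf p_O$, and $\lambda_{j,z}=h_v(y,z)/h^{j,z}_{v-1}(y)$ does not depend on such $y$.*

*Proof.* Fix $\pi$ and let $y$ agree with it. By $(F_v)$, we have $p(x_v|y)\in K_v(\pi)$, so
$$h_v(y,z)=h_{v-1}(y)\Big(1+\sum_j\theta_j(y)\delta_j(z)\Big).$$
This gives (4) and the first equality in (5). By (3), it also gives $g_j(y)=\sum_z\alpha_j(z)h_v(y,z)$.

By $(B_v)$, for each $z$ there is $p^z\in\mathbf p_O$ with $p^z(x_{R_v}|\pi)=p(x_{R_v}|\pi,z)$. Thus $p(y,z)$ is a constant multiple of $p^z(y)$ on the set of $y$ that agree with $\pi$. Dividing by $p_0(y)p_v(z|\pi)$ proves the second equality. ∎

**Theorem 4.1.** *For every credal network, $\mathbf p_S$, $\mathbf p_D$ and $\mathbf p_O$ have the same affine hull, namely*
$$\Big\{p_0\Big(1+\sum_{J\in\mathcal J}b_J\varphi_J\Big)\ \Big|\ b_J\in\mathbb R\Big\}.\tag{6}$$
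*In particular, for every function $f(x_V)$ and every non-empty event $E$, the expectation $\mathbb E_p(f|E)$ is constant on $\mathbf p_S$ if and only if it is constant on $\mathbf p_D$, or on $\mathbf p_O$.*

*Proof.* We claim that, for all $p\in\mathbf p_O$, the function $h_v-1$ is a linear combination of those $\varphi_J$ whose parameters belong to nodes $\le v$. This is clear for $v=0$. For the induction step, substitute the last expression of (5) into (4), and apply the hypothesis to $h_{v-1}$ and to every $h^{j,z}_{v-1}$. So $\mathbf p_O$ lies in (6).

Conversely, $p_{v_j}\varphi_j$ is a linear combination of differences of admissible tables, because one row can be changed without changing the others. Multiplying over the nodes, we see that each $p_0\varphi_J$ is a linear combination of differences of members of $\mathbf p_S$. So (6) lies in the affine hull of $\mathbf p_S$.

Finally, $\mathbb E_p(f|E)=\mu$ is the linear equation $\sum_{x\in E}(f(x)-\mu)p(x)=0$. ∎

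**Remark 4.1.** Every precise conclusion drawn from the strong extension is therefore justified by epistemic independence alone. The statements $(B_v)$ are essential. In Remark 3.1, the expectation of $x_0x_2$ is precise for $\mathbf p_S$ and imprecise for $\mathbf p_M$.

## 5. The widths of inferences

In this section $m\ge1$, $d$ is the largest number of parameters of a node, and $\|\cdot\|$ is the maximum norm. We scale the directions so that $\|\delta_j\|=1$.

**Definition 5.1.** Let $L\ge1$. The coordinates of Section 4, together with *radii* $r_j>0$, form an *$L$-frame* if in every row:

a) $p_v(\cdot|\pi)(1\pm r_j\delta_j)\in K_v(\pi)$ for each $j$;

b) each $q\in K_v(\pi)$ has coordinates $|\theta_j|\le Lr_j$ and satisfies $1/L\le q/p_v(\cdot|\pi)\le L$;

c) $\max_j|\theta_j|\le L\,\|\sum_j\theta_j\delta_j\|$ for all real $\theta_j$.

Condition a) implies $r_j<1$. The basic example comes from sensitivity analysis. Fix the directions $\delta_j$ and define each local set by $|\theta_j|\le r_j$, where the radii of a row sum to at most $1/2$. One value of $L$ then works for all such radii. The next lemma gives frames for local sets of any shape.

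**Lemma 5.1.** *If the local sets of the imprecise nodes are closed and all their probabilities are at least $\beta>0$, then the network has a $(1/\beta)$-frame.*

*Proof.* A local set $K$ of an imprecise node has dimension $l\le1/\beta$. By John's theorem [11], it contains an ellipsoid whose dilation by the factor $l$ about its center $p$ contains $K$. Let $u_j$ be orthonormal axes of this ellipsoid, with half-lengths $\rho_j$. Put $s_j=\|u_j/p\|\le1/\beta$, $\delta_j=u_j/(s_jp)$ and $r_j=s_j\rho_j$. The coordinates in (2) are $\theta_j=s_j\langle q-p,u_j\rangle$, and a) and b) follow. Condition c) holds because the Euclidean norm of $p\sum_j\theta_j\delta_j$ is at most $\|\sum_j\theta_j\delta_j\|$. ∎

We now fix an $L$-frame and write
$$r^J=\prod_{j\in J}r_j,\qquad r_J=\min_{j\in J}r_j,\qquad \kappa=1+2dL^{2m+1}.$$
By $(F_v)$ and b), all relative densities of members of $\mathbf p_O$ lie between $L^{-m}$ and $L^m$. The next two lemmas bound $\mathbf p_O$ from outside and $\mathbf p_D$ from inside.

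**Lemma 5.2.** *For every $p\in\mathbf p_O$ and $0<t\le1$, there is a representation*
$$h=1+\sum_{J:\,r_J>t}b_J\varphi_J+\xi,\qquad \|\xi\|\le\kappa^mt,\qquad 1+\sum_J\frac{|b_J|}{r^J}\le\kappa^mt^{1-m}.$$

*Proof.* If $u=\theta_0+\sum_i\theta_i\delta_i$, then $|\theta_0|\le\|u\|$ by (2), so $|\theta_j|\le2L\|u\|$ by c). By the Hahn–Banach theorem, we can choose $\alpha_j$ in (3) with $\sum_z|\alpha_j(z)|\le2L$. The two expressions in (5) then satisfy
$$|g_j|\le L^{m+1}r_j,\qquad \sum_z|\alpha_j(z)|\lambda_{j,z}\le2L^{2m+1}.\tag{7}$$

Suppose that $i\ge1$ of the nodes $1,\dots,v$ are imprecise. We prove by induction, for all $p\in\mathbf p_O$ at once, that $h_v$ has such a representation with the two bounds $(\kappa^i-1)t$ and $\kappa^it^{1-i}$. At a precise node, $h_v=h_{v-1}$.

At the first imprecise node, $h_{v-1}=1$ for every member of $\mathbf p_O$. By (5), each $g_j$ is then a constant of modulus at most $Lr_j$. Put the terms of (4) with $r_j\le t$ into $\xi$. The two quantities are at most $dLt\le(\kappa-1)t$ and $1+dL\le\kappa$.

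At a later imprecise node, again put the terms with $r_j\le t$ into $\xi$. For the other terms use the last expression in (5), and substitute the representations of $h_{v-1}$ and $h^{j,z}_{v-1}$. By (7), the error is at most
$$(1+2dL^{2m+1})(\kappa^{i-1}-1)t+dL^{m+1}t\le(\kappa^i-1)t.$$
Every new parameter has $r_j>t$, so the weighted sum of coefficients is at most
$$(1+2dL^{2m+1}/t)\,\kappa^{i-1}t^{2-i}\le\kappa^it^{1-i}.\qquad∎$$

**Lemma 5.3.** *If $J\in\mathcal J$ and $|\theta|\le r_J$, then $p_0(1+\theta\varphi_J)\in\mathbf p_D$.*

*Proof.* Let $\mathcal P$ be the set of all these functions, and let $p=p_0(1+\theta\varphi_J)\in\mathcal P$. Let $j\in J$ be the parameter with the largest node. Then $p$ is the product of the tables $p_v$, $v\ne v_j$, and the factor $p_{v_j}(1+\theta\varphi_{J\setminus\{j\}}\varphi_j)$, where $\varphi_\emptyset=1$. The function $\varphi_{J\setminus\{j\}}$ depends only on earlier variables and has modulus at most 1. By a), the last factor is a conditional density of $x_{v_j}$ lying in its local set. So $ch\,\mathcal P$ is an extension.

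Take a split $(A,B,C)$ with union $W$, and fix $a,c$. If some node of $J$ is outside $W$, sum out the variables outside $W$ in decreasing order. By (2), the marginal of $p$ on $W$ is that of $p_0$, so $p_0$ is a witness.

Otherwise, let $I$ consist of those $j\in J$ for which $fa(v_j)$ meets $B$. Then $\varphi_I$ does not depend on $x_C$, and $\varphi_{J\setminus I}$ does not depend on $x_B$. If $I=\emptyset$, then $p_0$ is again a witness. If $I\ne\emptyset$, a witness is $p_0(1+\theta'\varphi_I)$ with $\theta'=\theta\varphi_{J\setminus I}(a,c)$. It belongs to $\mathcal P$ because $|\theta'|\le r_J\le r_I$. Lemma 2.1 now applies. ∎

Fix a function $f(x_V)$ and a non-empty event $E$. The *width* of this inference is $\sup_p\mathbb E_p(f|E)-\inf_p\mathbb E_p(f|E)$. We denote it by $w_S$, $w_D$ or $w_O$, according to the extension. Put
$$\mu=\mathbb E_{p_0}(f|E),\qquad \ell(u)=\mathbb E_{p_0}\big((f-\mu)u\,\big|\,E\big),\qquad \partial_J=\ell(\varphi_J).$$
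The numbers $\partial_J$ are computed in the single Bayesian network $p_0$. They are mixed partial derivatives of a network polynomial, as in [5].

**Theorem 5.1.** *For a network with an $L$-frame, let*
$$W_{\rm prod}=\max_{J\in\mathcal J}|\partial_J|\prod_{j\in J}r_j,\qquad W_{\min}=\max_{J\in\mathcal J}|\partial_J|\min_{j\in J}r_j .$$
*Then*
$$L^{-m}W_{\rm prod}\le w_S\le C_1W_{\rm prod},\qquad L^{-m}W_{\min}\le w_D\le w_O\le C_1W_{\min}.$$
*The constant $C_1$ depends only on $L$, $m$, $d$ and the functions $\varphi_J$. It does not depend on the radii, on $f$ and $E$, or on the tables of the precise nodes.*

*Proof.* We have $\mathbb E_p(f|E)-\mu=\ell(h)/\mathbb E_{p_0}(h|E)$. Each of the three extensions contains $p_0$, so its width $w$ satisfies
$$L^{-m}\sup_p|\ell(h)|\le w\le2L^m\sup_p|\ell(h)|.\tag{8}$$

A Bayesian network with admissible tables has $h=1+\sum_J\varphi_J\prod_{j\in J}\theta_j$. Since $\ell(1)=0$, we get $|\ell(h)|\le(1+dL)^mW_{\rm prod}$ on $\mathbf p_S$. Conversely, for any signs $s_j=\pm1$, the function $h^s=\prod_{j\in J}(1+s_jr_j\varphi_j)$ is the relative density of a member of $\mathbf p_S$. The average of $\ell(h^s)\prod_{j\in J}s_j$ over all signs is $r^J\partial_J$. With (8), this proves the bounds for $w_S$.

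The lower bound for $w_D$ follows from Lemma 5.3 and (8).

For the upper bound, let $\rho_1>\dots>\rho_k$ be the distinct radii, so that $k\le md$. Let $T_i$ be the span of the $\varphi_J$ with $r_J\ge\rho_i$, and let $T_0=\{0\}$. Take $p\in\mathbf p_O$. For $0\le i<k$, Lemma 5.2 with $t=\rho_{i+1}$ gives $u_i\in T_i$ with $\|h-1-u_i\|\le\kappa^m\rho_{i+1}$. By Theorem 4.1, $u_k=h-1$ belongs to $T_k$. Hence
$$h-1=\sum_{i=1}^k(u_i-u_{i-1}),\qquad u_i-u_{i-1}\in T_i,\qquad\|u_i-u_{i-1}\|\le2\kappa^m\rho_i .$$

The family $\{\varphi_J\}$ has finitely many subfamilies. So there is a constant $\gamma$ such that any $u$ in the span of a subfamily is a combination of its members with absolute coefficients summing to at most $\gamma\|u\|$. Therefore
$$|\ell(u_i-u_{i-1})|\le2\gamma\kappa^m\rho_i\max_{r_J\ge\rho_i}|\partial_J|\le2\gamma\kappa^mW_{\min}.$$
It remains to sum over $i$ and use (8). ∎

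The following comparison is uniform over all shapes of the local sets.

**Theorem 5.2.** *Assume that the local sets of the $m$ imprecise nodes are closed and that all their probabilities are at least $\beta>0$. Then, for $0\le f\le1$ and every non-empty event $E$,*
$$w_S\le w_D\le w_O\le C_2\,w_S^{1/m},$$
*where $C_2$ depends only on $m$, $d$ and $\beta$. For every $m$, the exponent $1/m$ cannot be increased.*

*Proof.* Use the frame of Lemma 5.1, with $L=1/\beta$. By Theorem 5.1, $r^J|\partial_J|\le L^mw_S$. Also $|\ell(\xi)|\le\|\xi\|$. So Lemma 5.2 gives, for every $p\in\mathbf p_O$,
$$|\ell(h)|\le\kappa^m\big(L^mw_S\,t^{1-m}+t\big).$$
Take $t=w_S^{1/m}$, or let $t\to0$ if $w_S=0$. By (8), the claim holds with $C_2=4L^{2m}\kappa^m$.

For sharpness, take Example 3.1 with $r_i=r\le1/2$, $f=(1+x_0x_m)/2$ and no evidence. Then $d=2$, $\beta=1/4$, $w_S=r^m$ and $w_D=r$, and we let $r\to0$. ∎

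## 6. An analytical expression and nested Markov models

In this section the graph is arbitrary, and we assume the following.

**(V)** *Every imprecise node that has an imprecise child is vacuous.*

Let $N$ be the set of imprecise nodes that are not vacuous. Condition (V) says that no node of $N$ is a parent of an imprecise node. It holds if all nodes are precise or vacuous. It also holds, for arbitrary local sets, if no two imprecise nodes are adjacent.

For a positive function $p(x_V)$, define its *kernel* $Q$ and the sums $Q_H$, $H\subseteq U$, by
$$p=Q\prod_{v\notin U}p_v,\qquad Q_H=\sum_{x_{U\setminus H}}Q .$$
The kernel corresponds to the c-factor of Tian and Pearl [17]. We call $H\subseteq U$ *closed* if it contains all imprecise parents of its nodes.

**Theorem 6.1.** *Under (V), $\mathbf p_D=\mathbf p_O$. This set consists of all positive functions $p$ such that:*

*a) $Q_\emptyset=1$, and $Q_H$ depends only on $x_{fa(H)}$ for every closed $H\subseteq U$;*

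*b) for every $v\in U$ and all values of the other variables, the function $x_v\mapsto Q(x)$ is a positive multiple of a member of $K_v(x_{pa(v)})$.*

*Proof.* Let $\mathbf n(G)$ be the convex set defined by a) and b). Note that b) is automatic for vacuous nodes. We show that $\mathbf p_O\subseteq\mathbf n(G)\subseteq\mathbf p_D$.

*Step 1: $\mathbf p_O\subseteq\mathbf n(G)$.* For a Bayesian network with admissible tables and a closed $H$, the function $Q_H$ is the product of the tables of $H$. So a) holds for such networks. It is a system of affine equations in $p$, and by Theorem 4.1 it holds on $\mathbf p_O$.

To prove b), fix $v\in N$. Let $Q^{(k)}$ be $p(x_1,\dots,x_k)$ divided by the tables of the precise nodes $\le k$. We show by induction on $k\ge v$ that $Q^{(k)}$ satisfies b) at $v$, for all $p\in\mathbf p_O$. For $k=v$, this follows from $(F_v)$. If $k>v$ is precise, then $Q^{(k)}=Q^{(k-1)}$ by $(F_k)$. If $k>v$ is imprecise, fix $x_k$ and $x_{pa(k)}$. By $(B_k)$, the function $Q^{(k)}$ of the remaining variables is a positive multiple of $Q^{(k-1)}$ for some member of $\mathbf p_O$. Since $v\notin pa(k)$, the variable $x_v$ is among the remaining ones, and the hypothesis applies.

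*Step 2: marginals.* Let $v$ be a node without children, and let $p\in\mathbf n(G)$. If $v$ is precise, then $Q=Q_U$ does not depend on $x_v$, and it is also the kernel of the marginal on $V\setminus\{v\}$. If $v\in U$, the kernel of this marginal is $Q_{U\setminus\{v\}}$, which inherits a) and b). In both cases the marginal lies in $\mathbf n(G-v)$, and $p(x_v|x_{V\setminus\{v\}})\in K_v(x_{pa(v)})$. Conversely, multiplying a member of $\mathbf n(G-v)$ by an admissible table for $v$ gives a member of $\mathbf n(G)$.

By iteration, the marginal of $\mathbf n(G)$ on an ancestral set $W$ is exactly the set $\mathbf n$ of the subnetwork on $W$. Taking $W=\emptyset$ shows that the members of $\mathbf n(G)$ sum to one. Taking a node together with its ancestors shows that $\mathbf n(G)$ is an extension. By Lemma 2.1, it remains to construct witnesses, and it suffices to do so for splits with $A\cup B\cup C=V$.

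*Step 3: a kernel on the side of $B$.* Fix such a split, instantiations $a,c$, and $p\in\mathbf n(G)$ with kernel $Q$. Let
$$U_1=\{v\in U\mid fa(v)\cap B\ne\emptyset\},\qquad U_2=U\setminus U_1 .$$
The families of $U_1$ lie in $A\cup B$, and those of $U_2$ avoid $B$. Let $Z$ be the set of vacuous nodes in $U_1\cap A$, and put $F=U_1\setminus Z$. Thus $F\cap A\subseteq N$.

As in [1], we first disregard the arcs that leave $A$. For $v\in U_1$, let $K_v(x_B,a)$ be its local set when its parents in $A$ are fixed at $a$. Call $H\subseteq U_1$ *$B$-closed* if it contains all parents in $U\cap B$ of its nodes, and put $fa_B(H)=H\cup(pa(H)\cap B)$.

Let $R(x_{B\cup F})$ be $Q$ with all other variables fixed at $a,c$. We claim:
$$\text{if }H\text{ is }B\text{-closed and }Z\subseteq H,\text{ then }\sum_{x_{U_1\setminus H}}R\text{ depends only on }x_{fa_B(H)}.\tag{9}$$
Indeed, a node of $U_1\setminus H$ that lies in $A$ has no imprecise children, and one that lies in $B$ has no children in $H\cup U_2$. So $H\cup U_2$ is closed. Moreover, $fa(H\cup U_2)\cap(B\cup F)\subseteq fa_B(H)$. Hence (9) follows from a). If $Z=\emptyset$, then $\sum_{x_F}R$ is constant by (9), and we rescale $R$ so that this sum is 1.

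For $v\in F$, choose $q_v(x_v|x_{pa(v)\cap B})$ in the relative interior of $K_v(x_B,a)$, and let $q=\prod_{v\in F}q_v$. For $z\in Z$, let $e_z$ be the indicator of $x_z=a_z$, and let $u_z$ be the uniform density on the other values of $x_z$. For $0<\eta<1/2$, put $t_z=\eta e_z+(1-\eta)u_z$ and
$$T(x_{B\cup U_1})=q\prod_{z\in Z}t_z+\eta^{|Z|}(R-q)\prod_{z\in Z}(e_z-u_z).\tag{10}$$
Write $T_H=\sum_{x_{U_1\setminus H}}T$. For small $\eta$, the function $T$ has three properties.

1. $T=\eta^{|Z|}R$ when $x_Z=a_Z$.
2. $T_\emptyset=1$, and $T_H$ depends only on $x_{fa_B(H)}$ for every $B$-closed $H$.
3. $T>0$, and for $v\in N\cap U_1$ the function $x_v\mapsto T$ is a positive multiple of a member of $K_v(x_B,a)$.

Property 1 is immediate. For property 2, the first term of (10) sums to the product of the $q_v$ and $t_z$ with indices in $H$. The second term sums to zero if $Z\not\subseteq H$, and (9) applies to it if $Z\subseteq H$. When $Z=\emptyset$, we have $T=R$, so $T_\emptyset=1$ by the rescaling.

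Property 3 follows from property 1 and b) when $x_Z=a_Z$. If $x_Z$ differs from $a_Z$ in $k\ge1$ places, then
$$T=\big(q+\varepsilon(R-q)\big)\prod_{z\in Z}t_z,\qquad \varepsilon=\Big(\frac{-\eta}{1-\eta}\Big)^k ,$$
which is positive for small $\eta$. For $v\in N\cap U_1$, the variable $x_v$ enters $q$ only through $q_v$. So, as functions of $x_v$, $q$ lies in the relative interior of the cone generated by $K_v(x_B,a)$, and $R$ lies in this cone. Hence $q+\varepsilon(R-q)$ lies in the cone for small $|\varepsilon|$. There are finitely many such conditions, so one $\eta$ satisfies them all.

*Step 4: the witness.* We now restore the arcs that leave $A$. Let $Y=Y(x)$ be the set of nodes in $N\cap U_1$ that have a parent $u\in A$ with $x_u\ne a_u$. Using the admissible tables $p_v$ fixed in Section 4, define
$$Q'(x)=T_{U_1\setminus Y}\prod_{v\in U_2\cup Y}p_v(x_v|x_{pa(v)}).$$

This kernel is positive, and $Y$ does not depend on $x_N$. Let $v\in N$. If $v\in U_2\cup Y$, then $x_v$ occurs only in $p_v$. Otherwise it occurs only in $T_{U_1\setminus Y}$, and $K_v(x_{pa(v)})=K_v(x_B,a)$. By property 3 and convexity, $Q'$ satisfies b).

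Let $H\subseteq U$ be closed. First sum $Q'$ over $x_{N\setminus H}$. The result involves $Y$ only through $Y\cap H$. This set is determined by $x_{pa(H)}$, so it stays fixed in the remaining sums. Next sum over the remaining variables of $U_2\setminus H$ in decreasing order. They do not occur in $T$, so their tables disappear. Finally sum over the remaining variables of $U_1\setminus H$. We obtain
$$Q'_H=T_{(H\cap U_1)\setminus Y}\prod_{v\in H\cap(U_2\cup Y)}p_v .$$
The set $(H\cap U_1)\setminus Y$ is $B$-closed, so property 2 gives a). Thus $p'=Q'\prod_{v\notin U}p_v$ belongs to $\mathbf n(G)$.

If $x_A=a$, then $Y=\emptyset$. By property 1, for every $c'$ the function $Q'(x_B,a,c')$ of $x_B$ is proportional to $Q(x_B,a,c)$. No precise table depends on both $x_B$ and $x_C$. Hence $p'$ satisfies (1). ∎

The idea of intersecting sequential extensions, proposed in [1], becomes correct in the following form. It uses all orders of the imprecise nodes, including those that contradict the graph, and it conditions only on the families of these nodes.

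**Corollary 6.1.** *Assume that no two imprecise nodes are adjacent. For an ordering $\tau=(u_1,\dots,u_m)$ of $U$, let $\mathbf p^\tau$ be the set of functions*
$$\prod_{v\notin U}p_v\prod_{i=1}^mq_i\big(x_{u_i}\,\big|\,x_{pa(u_i)\cup fa(\{u_1,\dots,u_{i-1}\})}\big),$$
*where each row of $q_i$ lies in $K_{u_i}(x_{pa(u_i)})$. Then $\mathbf p_D=\bigcap_\tau\mathbf p^\tau$, where $\tau$ runs over all $m!$ orderings.*

*Proof.* Every subset of $U$ is closed. Given a) and b), take $q_i=Q_{\{u_1,\dots,u_i\}}/Q_{\{u_1,\dots,u_{i-1}\}}$. Conversely, an ordering that lists $H$ first gives a) for $H$, and one that lists $v$ last gives b) for $v$. ∎

Now let $G^U$ be $G$ with one hidden common parent added to the nodes of $U$. Its *districts* are $U$ and the singletons outside $U$. The *nested Markov model* is defined recursively by two requirements [10, Definition 3.1]. First, the distribution is a product of conditional densities, one for each district given its outside parents, and each factor obeys the nested property for the subgraph of its district. Second, summing out a childless node gives a distribution that obeys the property for the remaining graph.

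**Corollary 6.2.** *Assume that every node is precise or vacuous. Then $\mathbf p_D$ is the set of positive densities in the nested Markov model of $G^U$ that satisfy $p(x_v|x_{pa(v)})=p_v$ for all $v\notin U$.*

*Proof.* Condition b) is automatic. The sets obtained from $U$ by repeatedly removing a node with no children in the current set are exactly the closed sets, and each non-empty one is a single district of its subgraph. So a) says precisely that $Q$ obeys the nested property for the subgraph of $U$.

If $p\in\mathbf p_D$, the first requirement therefore holds. The second follows from Step 2 by induction on $n$. Conversely, a positive $p$ in the nested model has the form $Q\prod_{v\notin U}g_v$, where $Q$ satisfies a) and the $g_v$ are tables. Step 2, applied with these tables, gives $g_v=p(x_v|x_{pa(v)})$. If they equal $p_v$, then $p\in\mathbf p_D$. ∎

In this setting, $\mathbf p_S$ consists of the mixtures produced by an actual hidden parent with finitely many values and positive tables. So the two extensions differ by the inequality constraints of the hidden variable model.

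**Example 6.1.** Take the chain $x_1\to x_2\to x_3\to x_4$ with $x_1,x_3$ precise and $x_2,x_4$ vacuous. On $\mathbf p_D$ the kernel is $Q=p(x_2|x_1)p(x_4|x_1,x_2,x_3)$. For $H=\{4\}$, condition a) says that
$$\sum_{x_2}p(x_2|x_1)\,p(x_4|x_1,x_2,x_3)$$
does not depend on $x_1$. This is the Verma constraint [16, 18], derived here without a hidden variable. If all variables take values in $\{0,1\}$ and the precise tables are uniform, the event $x_2+x_4\equiv x_1x_3\pmod 2$ has upper probability $3/4$ for $\mathbf p_S$, by the CHSH inequality [2]. Its upper probability for $\mathbf p_D$ is 1, approached by noisy Popescu–Rohrlich boxes [14].

Updating on trees takes polynomial time for $\mathbf p_M$ [8] and is NP-hard for $\mathbf p_S$ [13]. Our last result shows that d-separation already forces this hardness. The shape of the tree in the proof is taken from [13].

**Corollary 6.3.** *Consider any rule that assigns to each credal tree an extension containing $\mathbf p_S$ and preserving d-separation. Under this rule, it is NP-hard to decide whether the upper posterior probability of an event about the root exceeds $1/2$. This holds with closed rational local sets and with all variables except the root binary.*

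*Proof.* Take an undirected graph with vertices $1,\dots,s$ and independence number $\alpha$, and an integer $1\le k\le s$. The polynomial
$$P(\theta)=\tfrac12-k+\sum_i\theta_i-\sum_{\text{edges }ij}\theta_i\theta_j=\sum_y\gamma_y\prod_{i\in y}\theta_i$$
has maximum $\alpha-k+1/2$ on $\{0,1\}^s$. Here $y$ ranges over the empty set, the singletons and the edges.

Let the root take the value $y$ with probability $2^{-|y|}|\gamma_y|/\Gamma$, where $\Gamma\ge1$ is the normalizing constant. Put $\eta=2^{-s}/(8s\Gamma)$. The root has binary children $z_1,\dots,z_s$, with $p(z_i=1|y)=1-\eta$ if $i\in y$, and $\eta$ otherwise. Each $z_i$ has a binary child $e_i$, with $p(e_i=1|z_i=0)=1/2$ and $p(e_i=1|z_i=1)\in[\eta,1-\eta]$.

Let $g=\operatorname{sign}(\gamma_y)\prod_ie_i$. For $\theta\in[0,1]^s$, let $\Phi(\theta)$ be the expectation of $g$ in the Bayesian network with $p(e_i=1|z_i=1)=\theta_i$. With probability at least $1-s\eta$, the vector $z$ is the indicator of $y$. Hence $|\Phi(\theta)-2^{-s}P(\theta)/\Gamma|\le s\eta$.

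Take $p\in\mathbf p_D$. By Theorem 6.1, its kernel $Q(e|z)$ does not depend on $y$. By b), it does not depend on $e_i$ when $z_i=0$. By a), the other $e_i$ have the same joint distribution as under $\nu=Q(\cdot|1,\dots,1)$. Therefore
$$\mathbb E_p\,g=\sum_{\theta\in\{0,1\}^s}\nu(\theta)\Phi(\theta)\le\max_{\theta\in\{0,1\}^s}\Phi(\theta).$$
The strong extension comes within $s\eta$ of this maximum, at some $\theta\in\{\eta,1-\eta\}^s$. So for any extension between $\mathbf p_S$ and $\mathbf p_D$, the upper expectation of $g$ is within $2s\eta=2^{-s}/(4\Gamma)$ of $2^{-s}(\alpha-k+1/2)/\Gamma$. It is positive if and only if $\alpha\ge k$. Its positivity means that the upper probability of $\gamma_y>0$ given $e=(1,\dots,1)$ exceeds $1/2$. ∎

## 7. Concluding Remarks

Read as epistemic independence, d-separation recovers every linear equality of the strong extension. It recovers only some of the inequalities, and the difference can be large. In Example 3.1 with equal radii $r>0$, the upper expectation of $x_0x_m$ decays exponentially with the length of the chain for $\mathbf p_S$, while it stays equal to $r$ for $\mathbf p_D$.

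Under condition (V), we have a generating list of at most $n-1$ independences and an exact formula. Without (V), our results determine $\mathbf p_D$ only through its affine hull and the bounds of Section 5. The constants in these bounds grow quickly with $m$, and it would be useful to know their true order. We have also left aside zero probabilities, as well as nested Markov models with several hidden variables, whose constraints are in general nonlinear.
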